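\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,fancybox}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rem}{\smallskip\noindent\textbf{Remark:} }

\title{How Many Samples per Block? Matching Bounds for\\ Convex Coupled Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MSVR method minimizes a smooth convex objective $\frac1m\sum_{i=1}^m f_i(g_i(\w))$ with $\cO(\epsilon^{-2})$ samples of each inner mapping $g_i$, and with $\cO(\mu^{-1}\epsilon^{-1})$ samples under $\mu$-strong convexity. It does not need $f_i$ or $g_i$ to be convex. On the other hand, $\cO(\epsilon^{-1})$ samples per block already reduce the bias of the objective value to $\epsilon$. \emph{How many samples per block does optimization really require?} We show that, for polynomially many oracle calls and sufficiently many blocks, the answer up to logarithmic factors is $\epsilon^{-1}\min\{\kappa,\,p^{2/3}\kappa^{1/3}\}$, where $p$ is the output dimension of $g_i$ and $\kappa=1/\max\{\mu,\epsilon\}$. For convex problems with scalar blocks this equals $\epsilon^{-4/3}$. The lower bound holds for every $m$ and for all randomized algorithms, even with unlimited reuse of samples. It shows that the convex and strongly convex rates of MSVR are optimal for its sampling protocol, jointly in $m$, $\mu$ and $\epsilon$, when $p\ge\kappa$. It also exhibits a gap between statistical and oracle complexity: with $\epsilon^{-4/3+\delta}$ samples per block, $\exp(\tOm(\epsilon^{-3\delta}))$ oracle calls are needed. The upper bound rests on a new estimator that turns inner batches of size $n$ into approximate subgradients with error $\tO(\sqrt p\,n^{-3/4})$, in place of the usual $n^{-1/2}$.
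\end{abstract}

\section{Introduction}
We study the limits of algorithms for Finite-sum Coupled Compositional Optimization (FCCO),
\begin{equation}\label{eq:P}
\min_{\w\in\R^d}F(\w):=\frac1m\sum_{i=1}^m f_i(g_i(\w)).
\end{equation}
Here the outer functions $f_i:\R^p\to\R$ are known, and each block $g_i(\w)=\E[g_i(\w;\xi)]$ is seen only through samples. All functions are smooth and Lipschitz continuous. The objective $F$ is convex or $\mu$-strongly convex, but its components need not be.

For this class, \citet{msvr} proposed MSVR-v2, which draws a small batch from a few uniformly random blocks in each iteration. Its sample complexity is $\cO(m\epsilon^{-2})$ in the convex case and $\cO(m\mu^{-1}\epsilon^{-1})$ in the strongly convex case. These rates are optimal for $m=1$ \citep{agarwal}, but there are three reasons to doubt that every block must pay the full price. (i) The rates are the cost of estimating each $g_i$ well enough to control the bias of the \emph{gradient}, which is $n^{-1/2}$ with $n$ samples. The bias of the \emph{value} is only $n^{-1}$. (ii) If the components are convex, $\cO(\epsilon^{-1})$ samples per block are indeed enough once $m$ is large \citep{bsgd}. (iii) The best lower bound we know for smooth outer functions is $\Omega((m+\mu^{-1})\epsilon^{-1})$, and it covers only a restricted family of algorithms \citep{alexr}. This leads to our question.

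\medskip\noindent
\shadowbox{\begin{minipage}{0.94\linewidth}\itshape
If only $F$ is convex, how far can the number of samples per block be reduced from the level used by MSVR toward $\epsilon^{-1}$?
\end{minipage}}
\medskip

The answer is neither of the two natural candidates. It is given by
\begin{equation}\label{eq:nstar}
n_*(\kappa):=\frac1\epsilon\min\left\{\kappa,\;p^{2/3}\kappa^{1/3}\right\},\qquad \kappa:=\frac1{\max\{\mu,\epsilon\}}.
\end{equation}
Our results, which Table~\ref{tab} compares with earlier ones, are as follows.
\begin{itemize}
\item Every algorithm that makes polynomially many oracle calls must draw $\tOm(n_*(\kappa))$ samples from some block. The algorithm may choose blocks adaptively and evaluate each sample at many points.
\item Under uniform block sampling with small batches, $\tOm(m\,n_*(\kappa))$ samples are necessary in total. For $p\ge\kappa$ this meets both rates of MSVR-v2.
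\item Inner batches of size $\tO(n_*(\kappa))$ suffice, with a number of oracle calls that is polynomial in $1/\epsilon$ and independent of $m$ and $d$. So both lower bounds are tight for every $p$ once $m\ge\kappa^2\epsilon^{-4}$. In this regime and for scalar blocks, the rates of MSVR-v2 improve to $m\epsilon^{-4/3}$ and $m\mu^{-1/3}\epsilon^{-1}$, and no further.
\end{itemize}
We count samples and oracle calls only. The arithmetic cost of our algorithm is not polynomial.

\begin{table}[t]
\centering
\caption{Total number of samples for smooth FCCO under uniform block sampling with constant batch sizes. C is convex and SC is $\mu$-strongly convex with $\mu\ge\epsilon$. $\dagger$: the SC accuracy is measured by $\frac\mu2\|\w-\w_*\|^2$. $\ddagger$: for span-based algorithms. $*$: for $m\ge\kappa^2\epsilon^{-4}$, with stored samples. Our lower bounds allow $\mathrm{poly}(m,1/\epsilon)$ oracle calls and assume $\kappa\gg\log(m/\epsilon)$.}
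\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Result & Convexity of & C & SC\\
\midrule
MSVR-v2 \citep{msvr} & $F$ & $\cO(m\epsilon^{-2})$ & $\cO(m\mu^{-1}\epsilon^{-1})$\\
ALEXR$^\dagger$ \citep{alexr} & $f_i,g_i$ & $\cO(m\epsilon^{-2})$ & $\tO((m+\mu^{-1})\epsilon^{-1})$\\
Lower bound$^{\dagger\ddagger}$ \citep{alexr} & $f_i,g_i$ & -- & $\Omega((m+\mu^{-1})\epsilon^{-1})$\\
\midrule
\textbf{Theorem~\ref{thm:unif}}, $p\ge\kappa$ & $F$ & $\tOm(m\epsilon^{-2})$ & $\tOm(m\mu^{-1}\epsilon^{-1})$\\
\textbf{Theorem~\ref{thm:unif}}, $p\le\kappa$ & $F$ & $\tOm(mp^{2/3}\epsilon^{-4/3})$ & $\tOm(mp^{2/3}\mu^{-1/3}\epsilon^{-1})$\\
\textbf{Theorem~\ref{thm:up}}$^*$, $p\le\kappa$ & $F$ & $\tO(mp^{2/3}\epsilon^{-4/3})$ & $\tO(mp^{2/3}\mu^{-1/3}\epsilon^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
We first discuss compositional problems, and then the sources of our techniques.

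FCCO was studied systematically by \citet{sox}, whose rates were improved by \citet{msvr}. The journal version of the latter paper \citep{msvrj} removes the factor $m$ when $\nabla f_i$ is linear, and keeps it for general outer functions. \citet{alexr} exploit convex components through a primal-dual method. They also prove the lower bounds closest to ours. Besides the bound in Table~\ref{tab}, they obtain $\Omega(m\epsilon^{-2})$ for span-based algorithms, but only with a non-smooth outer function.

FCCO is a special case of conditional stochastic optimization. For smooth outer functions, \citet{saa} show that sample average approximation needs $\cO(\epsilon^{-1})$ inner samples, without counting the cost of minimizing the empirical objective. BSGD \citep{bsgd} attains the same inner batch size efficiently, assuming that the \emph{empirical} objectives are convex. Our lower bound shows that this assumption cannot be weakened to convexity of $F$. Multilevel Monte Carlo estimators \citep{mlmc} have a total cost independent of $m$, because they occasionally draw a very large batch from one block. They fall outside the small-batch protocol of Table~\ref{tab}, and Theorem~\ref{thm:low} shows that heavy sampling of some block is unavoidable.

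The expected empirical objective is uniformly close to a convex function. For arbitrary perturbations of a Lipschitz convex function, \citet{rl} show that polynomially many value queries tolerate an error of about $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$. We borrow from them the idea of hiding a direction and extending a function convexly from the region that queries can reach. Our perturbation, however, must be an average of smooth functions of $p$ variables and must arise from sampling noise, which leads to different exponents. To hide the inner means we use Gaussian smoothing of lattices \citep{mr}. Our upper bound combines exponential weights \citep{cbl}, online gradient descent \citep{zink}, and an M-estimator of location and scatter \citep{maronna}. Reweighting one query distribution to test many candidate minimizers is inspired by the kernel method for convex bandits of \citet{bel}.

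\section{Hard Instances and Lower Bounds}\label{sec:low}
After fixing the model, we construct a block whose samples conceal its own contribution to $F$. We then assemble such blocks into a convex objective. All proofs are in Appendix~\ref{app}.

\subsection{Notations and Assumptions}
Vectors carry the Euclidean norm. Matrices carry the operator norm, unless the Frobenius norm $\|\cdot\|_F$ is indicated. Jacobians are $p\times d$ matrices. The letter $C$ denotes absolute constants, and $\tO,\tOm$ hide factors polylogarithmic in $m$, $p$ and $1/\epsilon$. We take $\epsilon\in(0,1]$ and $\mu\in[0,1]$. The first three assumptions are those of \citet{msvr}, with all constants set to one.

\begin{ass}\label{a1}
All $f_i$ and $g_i$ are $1$-Lipschitz continuous and $1$-smooth.
\end{ass}
\begin{ass}\label{a2}
The estimates $g_i(x;\xi)$ and $\nabla g_i(x;\xi)$ are unbiased. For both, an average over $B$ independent samples has mean squared error at most $1/B$.
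\end{ass}
\begin{ass}\label{a3}
$\E\|g_i(x;\xi)-g_i(y;\xi)\|^2\le\|x-y\|^2$ and $\E\|\nabla g_i(x;\xi)-\nabla g_i(y;\xi)\|^2\le\|x-y\|^2$.
\end{ass}
\begin{ass}\label{a4}
$F$ is convex on $\R^d$, is $\mu$-strongly convex on the unit ball, and attains its minimum $F_*$ at a point $\w_*$ of that ball.
\end{ass}
\rem The convex case is $\mu=0$. Strong convexity is localized because $F$ is $1$-Lipschitz, which rules out strong convexity on all of $\R^d$.

\begin{definition}
An \emph{$(n,Q)$-algorithm} is a randomized procedure that knows $f_1,\dots,f_m$ and has access to $n$ independent samples of each block. It makes at most $Q$ adaptive oracle calls. A call names a block $i$, one of its samples $\xi$ and a point $x\in\R^d$, and returns $g_i(x;\xi)$ and $\nabla g_i(x;\xi)$. The output $\hat\w$ is \emph{$\epsilon$-optimal} if $\E[F(\hat\w)]-F_*\le\epsilon$.
\end{definition}
\begin{definition}
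In the \emph{uniform protocol}, each of $T$ iterations selects $B_1$ distinct blocks uniformly at random and draws $B_2$ new samples from each. The algorithm may call the oracle on any sample drawn so far. Its sample complexity is $TB_1B_2$.
\end{definition}

\subsection{A Block That Conceals Its Slope}
Take $f(y)=-\rho^2\sin(y/\rho)$ and $g(x)=x+b$ with $b\in\pi\rho\mathbb Z$. Then $f(g(x))=\mp\rho^2\sin(x/\rho)$, where the sign is the parity of $b/(\pi\rho)$. With $n\ll\rho^{-2}$ noisy values, the uncertainty about $b$ covers many periods. For a suitable random $b$, the information about the parity is then exponentially small, so pooling many blocks does not reveal it. The next lemma conceals $\Omega(p)$ signs in this way, with the same total noise variance.

\begin{lemma}\label{lem:gadget}
There is an absolute constant $c_1\in(0,1/4]$ with the following property. For every $p$ there are an integer $q\in[p/18,p]$, a linear isometry $U:\R^q\to\R^p$ and a centered Gaussian vector $\xi\in\R^p$ with $\E\|\xi\|^2=1$. For every $\rho\in(0,1]$ there are a $1$-Lipschitz, $1$-smooth function $f:\R^p\to\R$ and distributions $\nu_u$ on $\R^p$, indexed by $u\in\{\pm q^{-1/2}\}^q$, such that:
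\begin{enumerate}
\item[(a)] $f(b+Uz)=-c_1\rho^2\sin(\ip uz/\rho)$ for all $z\in\R^q$ and all $b$ in the support of $\nu_u$;
\item[(b)] if $b\sim\nu_u$ and $\xi_1,\dots,\xi_n$ are independent copies of $\xi$, the law of $(b+\xi_1,\dots,b+\xi_n)$ is within total variation distance $6p\,e^{-1/(4n\rho^2)}$ of a law that does not depend on $u$.
\end{enumerate}
\end{lemma}

\subsection{Assembling a Convex FCCO Instance}\label{sec:inst}
The objective will decrease along a hidden direction $v$. Noisy blocks from Lemma~\ref{lem:gadget} supply the slope along $v$ near the origin. Exact blocks continue the descent and make the sum convex, but they look like a fixed radial function at all points that an algorithm can find.

\paragraph{Parameters.}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\Gamma(x)=c_0\chi(\|x\|^2)x$, where the absolute constant $c_0\in(0,1]$ makes $\Gamma$ $1$-Lipschitz and $1$-smooth. Let $h(x)=\|x\|^2/2$ for $\|x\|\le2$ and $h(x)=2\|x\|-2$ otherwise. For a budget of $Q\ge1$ calls, set
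\begin{gather*}
\Lambda=\log(16Q),\qquad M=\left\lceil\max\{512\Lambda,\;(\kappa/q)^{2/3}\Lambda^{1/3}\}\right\rceil,\qquad d=Mq,\qquad D=\sqrt{\kappa\epsilon}\le1,\\
\rho=\frac{36}{c_0c_1}\sqrt{\frac{M\epsilon}{\kappa}},\qquad\lambda=\frac{c_1}{4M},\qquad\alpha=\sqrt{\frac{2\Lambda}{d}},\qquad\beta=\frac2{\sqrt q},\qquad a=\frac{4\lambda\beta}{\alpha}.
\end{gather*}
Split vectors of $\R^d$ into $M$ groups of $q$ coordinates, $x=(x^1,\dots,x^M)$. Draw $u^1,\dots,u^M$ independently and uniformly from $\{\pm q^{-1/2}\}^q$, and let $v=(u^1,\dots,u^M)/\sqrt M$.

\paragraph{Noisy blocks.}
Suppose $m\ge2M$; smaller $m$ is treated separately in the proof. Assign $m'=\lfloor m/(2M)\rfloor$ blocks to each group. A block $i$ of group $j$ has
\[
f_i=\frac m{4Mm'}\,f,\qquad g_i(x;\xi)=b_i+U\,\Gamma(x)^j+\xi,
\]
with independent offsets $b_i\sim\nu_{u^j}$. By Lemma~\ref{lem:gadget}(a), these blocks contribute to $F$ the function
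\[
H(x)=-\lambda\rho^2\sum_{j=1}^M\sin\left(\ip{u^j}{\Gamma(x)^j}/\rho\right).
\]

\paragraph{Exact blocks.}
Let $\phi=ah+H$ and $P(x)=-6\epsilon+\frac18\|x-Dv\|^2$. Let $\Phi$ be the supremum of all affine functions that lie below both $\phi$ and $P$. The remaining blocks are noiseless, with
\[
f_i(y)=y_1,\qquad g_i(x)=\frac m{m-Mm'}\left(\Phi(x)+\frac{h(x)}\kappa-H(x)\right)e_1 .
\]
The objective is therefore $F=\Phi+h/\kappa$. We call a point $y$ \emph{typical} if
\begin{equation}\label{eq:typ}
\ip vy\le\alpha\|y\|\qquad\text{and}\qquad\frac1{\sqrt M}\sum_{j=1}^M|\ip{u^j}{y^j}|\le\beta\|y\|.
\end{equation}

\begin{lemma}\label{lem:inst}
Let $m\ge2M$ and $\Lambda\le c\kappa$ for a small enough absolute constant $c$. For all $v$ and all offsets, the instance satisfies Assumptions~\ref{a1}--\ref{a4}, and $F_*\le-5.5\epsilon$. At every typical point $y$,
\[
\Phi(y)=\phi(y),\qquad\nabla\Phi(y)=\nabla\phi(y),\qquad F(y)\ge-\epsilon .
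\]
Any fixed point is typical with probability at least $1-2e^{-\Lambda}$ over $v$.
\end{lemma}
\rem The exponents in \eqref{eq:nstar} come from this lemma. The tangent plane of $\phi$ at a typical point must pass below $P$. This requires $D^2(a\alpha+\lambda\beta)^2/a\lesssim\epsilon$, which for the best $a$ reads $M\gtrsim(\kappa/p)^{2/3}$ up to logarithms. The signs stay concealed while $n\ll\rho^{-2}\approx\kappa/(M\epsilon)$.

\begin{thm}\label{thm:low}
There is an absolute constant $c>0$ such that the following holds for all $m,p,Q\ge1$. Let $\Lambda=\log(16Q)\le c\kappa$ and
\[
n\le n_0:=\frac{c}{\epsilon\log(2mp)}\min\left\{\frac\kappa\Lambda,\;p^{2/3}\Big(\frac\kappa\Lambda\Big)^{1/3}\right\}.
\]
For every $(n,Q)$-algorithm there is an instance satisfying Assumptions~\ref{a1}--\ref{a4}, of dimension $d\le p\kappa$, on which $F(\hat\w)-F_*\ge4\epsilon$ with probability at least $3/8$.
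\end{thm}
\rem For polynomial $Q$ we have $n_0=\tOm(n_*(\kappa))$. For $p=1$, $\mu=0$ and $n=\epsilon^{-4/3+\delta}$ with $\delta\in(0,1/3]$, an $\epsilon$-optimal algorithm must have $\log(16Q)=\Omega(\epsilon^{-3\delta}/\log^3(2m))$.

\smallskip
The uniform protocol spreads samples evenly, so a requirement on one block becomes a requirement on all of them.

\begin{thm}\label{thm:unif}
Let $\Lambda\le c\kappa$ and $n_0$ be as in Theorem~\ref{thm:low}, and let $B_2\le n_0/\log_2(16m)$. If an algorithm in the uniform protocol makes at most $Q$ oracle calls and is $\epsilon$-optimal on all instances satisfying Assumptions~\ref{a1}--\ref{a4}, then $TB_1B_2\ge mn_0/6$.
\end{thm}
\rem For $p\ge\kappa$ this gives $\tOm(m\epsilon^{-2})$ and $\tOm(m\mu^{-1}\epsilon^{-1})$. Hence no estimator can improve these rates of MSVR-v2 by more than logarithmic factors, unless it exploits a small $p$ or changes the sampling protocol.

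\section{A Matching Rate for Many Blocks}\label{sec:up}
We now show that $n_*(\kappa)$ is attainable. The symbols of Section~\ref{sec:inst} are not used here. The main task is to compute an approximate subgradient at a given point, which we translate to the origin. Fix a batch size $n\ge3$ and a radius $r\in[n^{-1/2},1]$, and put
\[
s=n^{-1/2},\qquad k=\lceil r/s\rceil,\qquad\tau=(4\log n)^{-1/2},\qquad R=2\sqrt{rs},\qquad\eta_0=\sqrt{pr\log n}\;n^{-3/4}.
\]
Adding dummy coordinates if necessary, we assume $d\ge k$. A \emph{probe at $x$} draws a uniform block $i$ and fresh samples $\xi_0,\dots,\xi_n$. With $\bar g=\frac1n\sum_{l=1}^ng_i(\cdot;\xi_l)$, it returns
\begin{equation}\label{eq:probe}
\Delta=f_i(\bar g(x))-f_i(\bar g(0)),\qquad G=\nabla g_i(x;\xi_0)^\top\nabla f_i(\bar g(x)),\qquad J=\frac{\nabla\bar g(0)}{\max\{1,\|\nabla\bar g(0)\|\}} .
\end{equation}

Up to a small remainder, the bias of $G$ is the gradient of a function with slope $s$ but height only $s^2$. Averaging over a random query $X$ therefore cancels much of it. Plain averaging also shifts the tangent plane of $F$ downward by $\E\ip{\nabla F(X)}X$, which is too costly at the radius we need. To remove this cost, we keep a distribution $\pi$ over candidate minimizers $y$ and give each candidate its own weight on the query:
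\[
z\sim N(0,I_k),\qquad X=\tau Sz,\qquad\omega_y=1+\tau\ip z{\varphi(y)},\qquad S=\E_\pi[y\,\varphi(y)^\top].
\]
If $\E_\pi\varphi=0$, then for every value of $z$,
\begin{equation}\label{eq:calib}
\E_\pi[\omega_y]=1,\qquad\E_\pi[\omega_y(y-X)]=\E_\pi[y].
\end{equation}
The term $\ip{\nabla F(X)}X$ thus disappears on average over $\pi$. The next lemma chooses $\varphi$ so that $X$ has enough spread in the directions of the candidates. Below, $V\cong\R^k$ is a subspace of $\R^d$ and $P_V$ is the orthogonal projection onto it.

\begin{lemma}\label{lem:white}
Let $\pi$ have full support on a finite set $\mathcal A$ whose affine hull is $V$. Let $y(a)\in\R^d$ satisfy $P_Vy(a)=a$ and $\|y(a)\|\le2r$ for $a\in\mathcal A$. There are maps $\varphi,b:\mathcal A\to\R^k$ such that, with $S=\E_\pi[y(a)\varphi(a)^\top]$:
\begin{enumerate}
\item[(a)] $\|\varphi(a)\|\le1$ for all $a$, $\E_\pi\varphi=0$, and $\|S\|_F\le R$;
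\item[(b)] $P_VS\,b(a)=a-\E_\pi[a]$ for all $a$;
\item[(c)] $\E_\pi\|L\,b(a)\|\le3\sqrt k\,\|L\|_F$ for every matrix $L$ with $k$ columns.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:bias}
Fix $S\in\R^{d\times k}$, $\varphi,b\in\R^k$ and $y\in\R^d$ with $\|S\|_F\le R$, $\|\varphi\|\le1$ and $\|y\|\le2r$. Let $z\sim N(0,I_k)$, $X=\tau Sz$ and $\omega=1+\tau\ip z\varphi$. Let $(\Delta,G,J)$ be a probe at $X$, and let $\Pi$ be the orthogonal projection onto the row space of $JS$. Then
\[
\E\big[\omega(\Delta+\ip G{y-X})\big]\le F(y)-F(0)+C\eta_0+\E\min\Big\{4r,\;\frac{18s^2}\tau\|\Pi b\|+2s\|J(y-Sb)\|\Big\}.
\]
\end{lemma}
\rem The projection $\Pi$ has rank at most $p$, so the first error term is about $s^2\sqrt{kp}$ on average over $\pi$. If $V$ contains the $k$ leading directions of the Jacobians, the second is about $sr\sqrt{p/k}$. The choice $k\approx r/s$ balances the two.

\smallskip
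Algorithm~\ref{alg} learns $\pi$ online. Each point $a$ of a net in $V$ is an expert, and runs gradient descent on its own component $u\in V^\perp$. The loss in round $t$ is
\begin{align}
\ell_t(a,u)&=\big(1+\tau\ip{z_t}{\varphi_t(a)}\big)\big(\Delta_t+\ip{G_t}{a+u-X_t}\big)-\beta_t(a)+\ip{\nu_t}{a+u},\label{eq:loss}\\
\beta_t(a)&=\min\Big\{4r,\frac{18s^2}\tau\|\Pi_tb_t(a)\|\Big\}+\min\Big\{4r,\,3s\sqrt{p/k}\,\|S_tb_t(a)\|\Big\},\notag
\end{align}
where $\Pi_t$ projects onto the row space of $J_tS_t$. The term $\beta_t$ offsets the bias. The multiplier $\nu_t$ penalizes a nonzero mean of the candidates, and its average gives the subgradient.

\begin{algorithm}[t]
\caption{Approximate subgradient at the origin}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$, $r$ and an accuracy $\eta$. Set $N=\lceil k^2\eta^{-2}\log n\rceil$.
\STATE Make $N$ probes at $0$. Let $V$ be spanned by $k$ leading eigenvectors of the average of $J^\top J$.
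\STATE Let $\mathcal A$ consist of a minimal $s^2$-net of $\{a\in V:\|a\|\le r\}$ and $k+1$ affinely independent points of that ball. Let $\pi_1$ be uniform on $\mathcal A$ and $u_1\equiv0$.
\FOR{$t=1$ \textbf{to} $N$}
\STATE Set $y_t(a)=a+u_t(a)$, $\bar y_t=\E_{\pi_t}[y_t(a)]$ and $\nu_t=3\bar y_t/\|\bar y_t\|$, with $\nu_t=0$ if $\bar y_t=0$.
\STATE Obtain $\varphi_t,b_t,S_t$ from Lemma~\ref{lem:white}. Draw $z_t\sim N(0,I_k)$ and probe at $X_t=\tau S_tz_t$.
\STATE Set $\pi_{t+1}(a)\propto\pi_t(a)\exp\big(-\frac\eta k\,\ell_t(a,u_t(a))\big)$, with $\ell_t$ as in \eqref{eq:loss}.
\STATE Let $u_{t+1}(a)$ be the projection of $u_t(a)-\eta\nabla_u\ell_t(a,u_t(a))$ onto $\{u\in V^\perp:\|u\|\le r\}$.
\ENDFOR
\STATE Return $\zeta=-\frac1N\sum_{t=1}^N\nu_t$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:sub}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $F$ be convex, and let $\eta\in[\eta_0,1]$. Algorithm~\ref{alg} makes $2N$ probes and returns $\zeta$ with $\|\zeta\|\le3$ such that, for an absolute constant $C_0\ge1$,
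\[
F(y)\ge F(0)+\ip{\E\zeta}y-C_0\,\eta\max\{1,\|y\|/r\}\qquad\text{for all }y\in\R^d.
\]
\end{thm}

Projected stochastic gradient descent with these vectors gives the final result.

\begin{thm}\label{thm:up}
Under Assumptions~\ref{a1}--\ref{a4}, an $\epsilon$-optimal point can be found with $K=\tO(\kappa^2\epsilon^{-4})$ probes of batch size $\cO(n_*(\kappa)\log^{2/3}(2/\epsilon))$. Consequently, with $Q=\mathrm{poly}(1/\epsilon)$:
\begin{enumerate}
\item[(a)] there is an $\epsilon$-optimal $(n',Q)$-algorithm with $n'=\tO((1+K/m)\,n_*(\kappa))$;
\item[(b)] in the uniform protocol with $B_2\le n_*(\kappa)$, $\tO((m+K)\,n_*(\kappa))$ samples and $Q$ calls suffice.
\end{enumerate}
\end{thm}
\rem For $m\ge\kappa^2\epsilon^{-4}$, parts (a) and (b) match Theorems~\ref{thm:low} and~\ref{thm:unif} up to logarithmic factors. They also locate a transition in the inner batch size. Slightly above $n_*(\kappa)$, the number of iterations can be made independent of $m$. Slightly below it, that number must grow almost linearly in $m$.

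\rem The restriction on oracle calls is essential, as the analysis of \citet{saa} suggests. On the unit ball, $\Delta$ in \eqref{eq:probe} has bias at most $1/n$ and variance at most $1$. Evaluate the same $\tO(d\epsilon^{-2})$ batches of size $\cO(\epsilon^{-1})$ at every point of an $\epsilon$-net, and take medians of means. This finds an $\cO(\epsilon)$-optimal point with $\tO(\epsilon^{-1})$ samples per block when $m\ge d\epsilon^{-2}$, but with exponentially many calls.

\section{Conclusion and Future Work}
For smooth FCCO with a convex objective and many blocks, polynomial oracle complexity is possible exactly when each block supplies $\epsilon^{-1}\min\{\kappa,p^{2/3}\kappa^{1/3}\}$ samples, up to logarithmic factors. MSVR-v2 attains this level for high-dimensional blocks and exceeds it by $\kappa^{2/3}$ for scalar ones. Two questions remain open. For $p<\kappa$ we prove tightness only when $m\ge\kappa^2\epsilon^{-4}$, and we do not know whether $\tO(\kappa/\epsilon+m\,n_*(\kappa))$ samples suffice in the uniform protocol for all $m$. We also do not know whether the threshold can be attained in polynomial time.

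\appendix
\section{Analysis}\label{app}

\subsection{Proof of Lemma~\ref{lem:gadget}}
We attach to each $u$ a codeword $c^u\in\{\pm1\}^\ell$. The vectors $b$ and $\xi$ are supported on the first $\ell$ coordinates, where $\xi\sim N(0,I_\ell/\ell)$. Under $\nu_u$, the coordinate $b_j$ lies in
\[
\mathcal L_j=\{t\in\R:\cos(\sqrt\ell\,t/\rho)=c^u_j\},
\]
which is a coset of $\delta\mathbb Z$ for $\delta=2\pi\rho/\sqrt\ell$. The weights on this coset depend on $n$ and are chosen in part (b). The function $f$ does not depend on them.

\paragraph{Part (a) for $p<9$.}
Take $q=\ell=1$, $c^u=u$, $Uz=ze_1$ and $f(y)=-c_1\rho^2\sin(y_1/\rho)$. For $b_1\in\mathcal L_1$ we have $\sin((b_1+z)/\rho)=\sin(uz/\rho)$, as required.

\paragraph{Part (a) for $p\ge9$.}
Take $q=\lfloor p/9\rfloor$ and $\ell=8q$, and let $U$ place $z$ in coordinates $\ell+1,\dots,\ell+q$. By Hoeffding's inequality, at most a fraction $e^{-\ell/8}<2^{-q}$ of $\{\pm1\}^\ell$ has inner product above $\ell/2$ with a given word. A greedy choice therefore gives $2^q$ codewords, any two of which agree in at most $3\ell/4$ places. Define, ignoring the unused coordinates,
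\[
\psi_u(b)=\frac1\ell\sum_{j=1}^\ell c^u_j\cos(\sqrt\ell\,b_j/\rho),\qquad f(b,z)=-c_1\rho^2\sum_u\chi\big(9-8\psi_u(b)\big)\sin(\ip uz/\rho).
\]
The summand indexed by $u$ vanishes unless $\psi_u(b)\ge7/8$. For $u\ne u'$ we have $\psi_u+\psi_{u'}\le\frac1\ell\sum_j|c^u_j+c^{u'}_j|\le3/2$, so the summands have disjoint supports. Since $\|\nabla\psi_u\|\le1/\rho$ and $\|\nabla^2\psi_u\|\le1/\rho^2$, we get $\|\nabla f\|\le Cc_1\rho$ and $\|\nabla^2f\|\le Cc_1$. Both are at most $1$ for small $c_1$. On the support of $\nu_u$ we have $\psi_u=1$, which gives (a).

\paragraph{Part (b).}
Let $\sigma^2=1/(n\ell)$, and let $\gamma_t$ be the density of $N(0,t)$. Under $\nu_u$, let the $b_j$ be independent, with probabilities proportional to $\gamma_{\sigma^2}(b_j)$ on $\mathcal L_j$. The deviations of the $n$ observations from their mean are independent of $b$ and of that mean. So it suffices to study the mean, whose coordinates are independent. Its $j$-th coordinate has density
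\[
\frac{\sum_{t\in\mathcal L_j}\gamma_{\sigma^2}(t)\gamma_{\sigma^2}(y-t)}{\sum_{t\in\mathcal L_j}\gamma_{\sigma^2}(t)}=\gamma_{2\sigma^2}(y)\,\frac{\delta\sum_{t\in\mathcal L_j}\gamma_{\sigma^2/2}(t-y/2)}{\delta\sum_{t\in\mathcal L_j}\gamma_{\sigma^2}(t)} .
\]
Put $\varepsilon_1=e^{-\pi^2\sigma^2/\delta^2}=e^{-1/(4n\rho^2)}$. We may assume $\varepsilon_1\le1/6$, since otherwise (b) is trivial. By Poisson summation, the numerator and the denominator on the right differ from $1$ by at most $2\sum_{l\ge1}\varepsilon_1^{l^2}\le3\varepsilon_1$. The density is thus at least $(1-6\varepsilon_1)\gamma_{2\sigma^2}$, and its total variation distance from $\gamma_{2\sigma^2}$ is at most $6\varepsilon_1$. Summing over $\ell\le p$ coordinates proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:inst}}
\paragraph{Sizes of the parameters.}
We have $M/\kappa\le2\max\{512c,c^{1/3}\}$, which is as small as we wish. Also $\epsilon\le1/\kappa$, $\Lambda\ge2$ and $a=c_1\sqrt{2/(M\Lambda)}$. From $M\ge512\Lambda$ and $M^{3/2}\ge\kappa\sqrt\Lambda/q$ we get
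\[
\alpha\le\frac1{16\sqrt q},\qquad128\lambda\le a\le\frac1{64},\qquad\kappa a\alpha^2=\frac{2\sqrt2\,c_1\kappa\sqrt\Lambda}{qM^{3/2}}\le1 .
\]
Since $M/\kappa$ is small and $a\ge32c_1/M$, we also get
\[
\kappa\ge512,\qquad\rho^2\le\epsilon,\qquad\rho^2M\le1,\qquad a\ge120\epsilon/c_0 .
\]
Let $\theta=c_0\lambda\rho\sqrt M=9\sqrt{\epsilon/\kappa}$, so that $D\theta=9\epsilon$ and $4\theta^2\le\epsilon$. The chain rule gives
\[
H(0)=0,\quad\nabla H(0)=-\theta v,\quad|H|\le\rho^2\le\epsilon,\quad\|\nabla H\|\le\theta/c_0\le\lambda,\quad\|\nabla^2H\|\le2\lambda\le a/4 .
\]

\paragraph{The assumptions hold.}
On $\{\|x\|<2\}$ the Hessian of $\phi$ lies between $\frac34aI$ and $\frac54aI$. On $\{\|x\|\ge\sqrt2\}$ we have $\phi=ah$. So $\phi$ is convex, $\frac14$-smooth and $2a$-Lipschitz, and $\phi\ge-\epsilon$.

The conjugate of $\Phi$ is $\max\{\phi^*,P^*\}$. It is $4$-strongly convex, and its domain lies in the ball of radius $2a$. Hence $\Phi$ is convex, $\frac14$-smooth and $2a$-Lipschitz. It follows that $\Phi+h/\kappa-H$ is $\frac12$-Lipschitz and $\frac12$-smooth. Since $m/4\le Mm'\le m/2$, all blocks satisfy Assumptions~\ref{a1}--\ref{a3}.

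The function $F=\Phi+h/\kappa$ is convex, and it is strongly convex on the unit ball with modulus $1/\kappa\ge\mu$. The constant $-6\epsilon$ lies below $\phi$ and $P$, so $\Phi\ge-6\epsilon=\Phi(Dv)$. Therefore $F(x)>F(Dv)=-5.5\epsilon$ whenever $\|x\|>D$. This proves $\|\w_*\|\le D\le1$ and $F_*\le-5.5\epsilon$.

\paragraph{Typical points.}
Let $y$ be typical and $\gamma=\nabla\phi(y)$. We claim that the tangent plane of $\phi$ at $y$ lies below $P$. Minimizing the difference shows that this is equivalent to
\begin{equation}\label{eq:tan}
\underbrace{\phi(y)-\ip\gamma y}_{A_1}+\underbrace{D\ip\gamma v}_{A_2}+\underbrace{2\|\gamma\|^2}_{A_3}\le-6\epsilon .
\end{equation}
First let $t=\|y\|\le1$. Strong convexity and $\phi(0)=0$ give $A_1\le-\frac38at^2$. On the unit ball $\Gamma(x)=c_0x$. Using $\cos x\ge1-|x|$ and \eqref{eq:typ},
\[
\ip{\nabla H(y)}v=-\frac{c_0\lambda\rho}{\sqrt M}\sum_{j=1}^M\cos\frac{c_0\ip{u^j}{y^j}}\rho\le-\theta+\lambda\beta t .
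\]
As $\lambda\beta=a\alpha/4$, we obtain $A_2\le-9\epsilon+\frac54Da\alpha t$. From $\|\gamma\|\le\theta+\frac54at$ we obtain $A_3\le4\theta^2+\frac{25}4a^2t^2\le\epsilon+\frac18at^2$. Thus
\[
A_1+A_2+A_3\le-8\epsilon-\tfrac14at^2+\tfrac54Da\alpha t\le-8\epsilon+\tfrac{25}{16}\,\epsilon\,\kappa a\alpha^2\le-6\epsilon .
\]
Now let $\|y\|>1$. By convexity, $A_1$ is nonincreasing along rays from the origin, so $A_1\le-\frac38a$. Moreover $A_2\le2a\alpha+D\theta/c_0\le\frac18a+9\epsilon/c_0$ and $A_3\le8a^2\le\frac18a$. The sum is at most $-\frac18a+9\epsilon/c_0\le-6\epsilon$.

This proves \eqref{eq:tan}. So $\Phi$ lies between $\phi$ and its tangent plane at $y$, and it has the same value and gradient as $\phi$ there. In particular $F(y)\ge\phi(y)\ge-\epsilon$.

\paragraph{Probability of being typical.}
The origin is always typical. For fixed $y\ne0$, the left sides in \eqref{eq:typ} have means $0$ and at most $\frac1{\sqrt{Mq}}\sum_j\|y^j\|\le\|y\|/\sqrt q$. Flipping the $l$-th sign changes either of them by at most $2|y_l|/\sqrt d$. By McDiarmid's inequality, each exceeds its mean by $\alpha\|y\|$ with probability at most $e^{-d\alpha^2/2}=e^{-\Lambda}$. Since $1/\sqrt q+\alpha\le\beta$, the claim follows. \qed

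\subsection{Proof of Theorem~\ref{thm:low}}
The definition of $M$ and the bound $q\ge p/18$ give
\begin{equation}\label{eq:nsmall}
n\le n_0\le\frac{1024\,c\,\kappa}{M\epsilon\log(2mp)} .
\end{equation}

\paragraph{The case $m\ge2M$.}
Use the random instance of Section~\ref{sec:inst}. Its dimension is $Mq\le p\kappa$, and its outer functions do not depend on $v$. The answers of the noisy blocks are determined by the data $b_i+\xi_{il}$, $l\le n$. By Lemma~\ref{lem:gadget}(b) and \eqref{eq:nsmall}, for small $c$ the law of these data given $v$ is within distance $6mp\,e^{-1/(4n\rho^2)}\le1/4$ of a fixed law. So we can couple them with reference data that are independent of $v$ and equal the real data with probability at least $3/4$.

Run the algorithm a second time with the same internal randomness. In this reference run, answer the noisy blocks from the reference data, and answer the exact blocks from the function $\frac m{m-Mm'}(a+1/\kappa)h(x)e_1$. The reference run is independent of $v$. By Lemma~\ref{lem:inst}, its queries and its output are all typical with probability at least $1-2(Q+1)e^{-\Lambda}\ge3/4$.

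With probability at least $1/2$ both events occur. At typical points the exact blocks give the same values and Jacobians in the two runs, so the runs coincide by induction. The real output is then typical, and $F(\hat\w)-F_*\ge4.5\epsilon$. Averaging over instances yields a fixed instance on which this has probability at least $1/2$.

\paragraph{The case $m<2M$.}
Here the standard two-point argument suffices. Let $d=1$, $A=32/c_0^2$ and $\vartheta=\frac A2\sqrt{\epsilon/\kappa}\le\frac A{2\kappa}$. Give every block
\[
f_i(y)=y_1,\qquad g_i(x;\xi)=\big(Ah(x)/\kappa+\xi\,\Gamma(x)\big)e_1,\qquad\xi\sim N(\pm\vartheta,1/4),
\]
with a common unknown sign. Since $\kappa\ge2/c$ is large, Assumptions~\ref{a1}--\ref{a3} hold. The objectives $F_\pm=Ah/\kappa\pm\vartheta\Gamma$ are convex, and $\frac A{2\kappa}$-strongly convex on $[-2,2]$. Their minimum is $-4\epsilon$, attained at $\mp c_0D/2$. Also $F_+\ge0$ on $[0,\infty)$ and $F_-\ge0$ on $(-\infty,0]$.

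By \eqref{eq:nsmall}, the Kullback--Leibler divergence between the two laws of all samples is $8mn\vartheta^2\le4A^2Mn\epsilon/\kappa\le1/8$ for small $c$. By Pinsker's inequality their total variation distance is at most $1/4$. So for one of the signs, $F(\hat\w)\ge0$ with probability at least $3/8$. \qed

\subsection{Proof of Theorem~\ref{thm:unif}}
We use the Chernoff bound
\begin{equation}\label{eq:chern}
\Pr(Y\ge t)\le2^{-t}\qquad\text{for binomial $Y$ and }t\ge6\,\E Y .
\end{equation}
Suppose $TB_1B_2<mn_0/6$. The number of visits to a block is binomial with mean below $n_0/(6B_2)$. So the probability that some block receives more than $n_0$ samples is at most $m2^{-n_0/B_2}\le1/16$. Stopping before this happens gives a $(\lfloor n_0\rfloor,Q)$-algorithm. By Theorem~\ref{thm:low}, on some instance the original algorithm has error at least $4\epsilon$ with probability at least $5/16$. Its expected error exceeds $\epsilon$, a contradiction. \qed

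\subsection{Proof of Lemma~\ref{lem:white}}
Identify $V$ with $\R^k$. Let $h_1(x)=\|x\|^2/2$ for $\|x\|\le1$ and $h_1(x)=\|x\|-1/2$ otherwise. Over invertible $A\in\R^{k\times k}$ and $a_0\in\R^k$, minimize
\[
\E_\pi[h_1(Aa-a_0)]-\tfrac1k\log|\det A| .
\]
The support of $\pi$ affinely spans $\R^k$, so $\E_\pi\|Aa-a_0\|$ is a norm of $(A,a_0)$. Also $\frac1k\log|\det A|\le\log\|A\|$. The objective therefore tends to infinity when $(A,a_0)\to\infty$ or $\det A\to0$, and a minimizer exists.

At a minimizer, put $x(a)=Aa-a_0$, $\varrho=\max\{1,\|x\|\}$ and $\varphi=x/\varrho=\nabla h_1(x)$. The first-order conditions are $\E_\pi\varphi=0$ and $\E_\pi[a\varphi^\top]=A^{-1}/k$. Hence
\[
\E_\pi[\varphi\varphi^\top]\preceq\E_\pi[xx^\top/\varrho]=I/k .
\]
By Cauchy--Schwarz, the $j$-th row of $S$ has squared norm at most $\E_\pi[y_j^2]/k$. So $\|S\|_F^2\le4r^2/k\le R^2$, which proves (a).

Set $b(a)=k(x(a)-\E_\pi x)$. Since $P_VS=A^{-1}/k$, part (b) holds. Finally, $\varrho\le1+\|x\|^2/\varrho$ gives $\E_\pi\varrho\le2$, and so
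\[
\E_\pi\|Lx\|\le\sqrt{\E_\pi\varrho}\,\sqrt{\E_\pi[\|Lx\|^2/\varrho]}\le\sqrt{2/k}\,\|L\|_F .
\]
As $\E_\pi\|Lb\|\le2k\,\E_\pi\|Lx\|$, part (c) follows. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}
\paragraph{Properties of a probe.}
For block $i$, write $\delta_i(x)=\bar g(x)-g_i(x)$ and $J_i=\nabla g_i(0)$. The noise $\delta_i$ is centered, with $\E\|\delta_i(x)\|^2\le s^2$ and $\E\|\delta_i(x)-\delta_i(0)\|^2\le s^2\|x\|^2$. Define
\[
e_i(u)=\E f_i(u+\delta_i(0))-f_i(u),\qquad E_i=e_i\circ g_i .
\]
Smoothness of $f_i$ gives $|e_i|\le s^2/2$ and $\|\nabla e_i\|\le s$. For a probe at a fixed $x$, Assumptions~\ref{a1}--\ref{a3} give
\begin{gather}
|\E\Delta-F(x)+F(0)|\le s^2,\qquad\E\Delta^2\le\|x\|^2,\qquad\|\E G\|\le1,\qquad\E\|G\|^2\le4,\label{eq:mom}\\
\Big\|\E G-\nabla F(x)-\frac1m\sum_{i=1}^m\nabla E_i(x)\Big\|\le s\|x\|.\label{eq:G}
\end{gather}
For \eqref{eq:G}, replace $\delta_i(x)$ by $\delta_i(0)$ in $\E[G\mid i]=\nabla g_i(x)^\top\E\nabla f_i(g_i(x)+\delta_i(x))$. Since $\|J_i\|\le1$, the rescaling in \eqref{eq:probe} at most doubles the distance to $J_i$. Thus $\E[\|J-J_i\|^2\mid i]\le4s^2$. The law of $(i,J)$ does not depend on $x$.

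We will also use $s\le R\le2r$ and $sR\le2\eta_0$, together with
\[
\E\omega^2\le2,\qquad\E\|X\|^2\le R^2,\qquad\E\|X\|^4\le3R^4 .
\]

\paragraph{The unbiased part.}
Let $Z=F(y)-F(X)-\ip{\nabla F(X)}{y-X}$. Convexity and Lipschitz continuity give $0\le Z\le2\|y-X\|$. The negative part of $\omega$ satisfies $\E\omega_-^2\le e^{-1/(2\tau^2)}=s^4$. Since $\E\omega=1$,
\[
\E\big[\omega(F(X)+\ip{\nabla F(X)}{y-X})\big]=F(y)-\E[\omega Z]\le F(y)+Cs^2 .
\]
Now apply \eqref{eq:mom}, \eqref{eq:G} and $|\ip{\nabla E_i(X)}X|\le s\|X\|$. By H\"older's inequality,
\begin{equation}\label{eq:red}
\E\big[\omega(\Delta+\ip G{y-X})\big]\le F(y)-F(0)+CsR+\frac1m\sum_{i=1}^mI_i(y),
\end{equation}
where $I_i(v)=\E[\omega\ip{\nabla E_i(X)}v]$ is linear in $v$.

\paragraph{The bias.}
From $\|\nabla e_i\|\le s$ and $\|\nabla g_i(X)-J_i\|\le\|X\|$ we have
\begin{equation}\label{eq:I1}
|I_i(v)|\le2s\min\{\|v\|,\;\|J_iv\|+R\|v\|\}.
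\end{equation}
For a fixed $b'\in\R^k$, the derivative of $z\mapsto E_i(\tau Sz)$ along $b'$ is $\tau\ip{\nabla E_i(X)}{Sb'}$. Gaussian integration by parts gives
\begin{equation}\label{eq:I2}
I_i(Sb')=\frac1\tau\,\E\big[E_i(X)\big(\omega\ip z{b'}-\tau\ip\varphi{b'}\big)\big]\le\frac{3s^2}{2\tau}\|b'\| .
\end{equation}
Fix any value of $J$ with $\|J-J_i\|\le R$, and put $v=y-S\Pi b$. Then $Jv=J(y-Sb)$ and $\|v\|\le2r+R\|\Pi b\|$. By \eqref{eq:I1}, \eqref{eq:I2} and $4sR^2\le16s^2$,
\begin{align*}
I_i(y)=I_i(S\Pi b)+I_i(v)&\le\frac{3s^2}{2\tau}\|\Pi b\|+2s\|Jv\|+4sR\|v\|\\
&\le\frac{18s^2}\tau\|\Pi b\|+2s\|J(y-Sb)\|+8sRr .
\end{align*}
We always have $I_i(y)\le4sr\le4r$. Given $i$, the event $\|J-J_i\|>R$ has probability at most $4s^2/R^2=s/r$, so it contributes at most $4s^2$. Averaging over $(i,J)$ and substituting in \eqref{eq:red} proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:sub}}
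\paragraph{The subspace.}
Let $W=\E[J^\top J]$, and let $\widehat W$ be the average in line 2. Since $\|J^\top J\|_F^2\le p$, we have $\E\|\widehat W-W\|_F^2\le p/N$. So $\|\widehat W-W\|\le p/k$, except with probability $k^2/N\le\eta^2$. As $\operatorname{tr}\widehat W\le p$, the eigenvalues of $\widehat W$ on $V^\perp$ are at most $p/k$. On the good event, a fresh probe therefore satisfies
\begin{equation}\label{eq:perp}
\E\|Jv\|\le\sqrt{2p/k}\,\|v\|\qquad\text{for all }v\in V^\perp .
\end{equation}
We condition on such a $V$ until the last step, and write $\E_t$ for expectation given the rounds before $t$. Fix $a\in\mathcal A$ and $u\in V^\perp$ with $\|u\|\le r$.

\paragraph{Loss of a fixed candidate.}
By Lemma~\ref{lem:white}(b), the vector $a+u-S_tb_t(a)$ has component $P_V\bar y_t$ in $V$. Its component in $V^\perp$ has norm at most $r+\|S_tb_t(a)\|$. By \eqref{eq:perp} and $sr\sqrt{p/k}\le\eta_0$,
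\[
2s\,\E_t\|J_t(a+u-S_tb_t(a))\|\le2\|\bar y_t\|+3\eta_0+3s\sqrt{p/k}\,\|S_tb_t(a)\| .
\]
The function $\min\{4r,\cdot\}$ is concave and subadditive on $[0,\infty)$. So the last term in Lemma~\ref{lem:bias} is at most $\E_t\beta_t(a)+2\|\bar y_t\|+3\eta_0$, and that lemma gives
\begin{equation}\label{eq:cand}
\E_t\ell_t(a,u)\le F(a+u)-F(0)+\ip{\nu_t}{a+u}+2\|\bar y_t\|+C\eta_0 .
\end{equation}

\paragraph{Loss of the learner.}
Let $L_t=\sum_{a'}\pi_t(a')\ell_t(a',u_t(a'))$. By \eqref{eq:calib},
\[
L_t=\Delta_t+\ip{G_t}{\bar y_t}+3\|\bar y_t\|-\E_{\pi_t}\beta_t .
\]
Apply Lemma~\ref{lem:white}(c) with $\|\Pi_t\|_F\le\sqrt p$ and $\|S_t\|_F\le R$. Since $k\le2r/s$,
\[
\E_{\pi_t}\beta_t\le\frac{54s^2}\tau\sqrt{kp}+9s\sqrt p\,R\le C\eta_0 .
\]
By \eqref{eq:mom} and Jensen's inequality, $\E_t\Delta_t\ge\E_tF(X_t)-F(0)-s^2\ge-s^2$. Also $\|\E_tG_t\|\le1$. Hence
\begin{equation}\label{eq:learn}
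\E_tL_t\ge2\|\bar y_t\|-C\eta_0 .
\end{equation}

\paragraph{Regret.}
Let $Y_t=\max_{a'}|\ell_t(a',u_t(a'))|$. Then $Y_t\le(1+\|z_t\|)(|\Delta_t|+\|G_t\|(2+\|X_t\|))+14$, so \eqref{eq:mom} gives $\E Y_t^2\le Ck$. Similarly, $\E\|\nabla_u\ell_t(a,\cdot)\|^2\le C$. The standard bounds for exponential weights and for online gradient descent hold for every loss sequence. As $\ell_t$ is affine in $u$, they read
\begin{align*}
\sum_{t=1}^N\big(L_t-\ell_t(a,u_t(a))\big)&\le\frac k\eta\log|\mathcal A|+\frac\eta{2k}\sum_{t=1}^NY_t^2,\\
\sum_{t=1}^N\big(\ell_t(a,u_t(a))-\ell_t(a,u)\big)&\le\frac{r^2}{2\eta}+\frac\eta2\sum_{t=1}^N\|\nabla_u\ell_t(a,\cdot)\|^2 .
\end{align*}
Since $\log|\mathcal A|\le Ck\log n$, both right sides have expectation at most $C\eta N$. We add them and use \eqref{eq:cand} and \eqref{eq:learn}. The terms $2\|\bar y_t\|$ cancel, leaving
\[
F(a+u)-F(0)\ge\ip{\E[\zeta\mid V]}{a+u}-C\eta .
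\]

\paragraph{Conclusion.}
Every $y$ with $\|y\|\le r$ is within $s^2$ of some $a+u$, and the replacement costs at most $4s^2\le4\eta$. When \eqref{eq:perp} fails, we still have $F(y)-F(0)-\ip\zeta y\ge-4$, and this event has probability at most $\eta^2$. This proves the theorem for $\|y\|\le r$. For $\|y\|>r$, apply it to $y'=ry/\|y\|$ and use the convexity inequality $F(y)-F(0)\ge\frac{\|y\|}r(F(y')-F(0))$. \qed

\subsection{Proof of Theorem~\ref{thm:up}}
Let $r=\sqrt{\kappa\epsilon}\in[\sqrt\epsilon,1]$. At any point $\w$ we can generate a vector $\zeta$ with $\E\|\zeta\|^2\le9$ and
\begin{equation}\label{eq:sg}
F(\w)-F_*\le\ip{\E\zeta}{\w-\w_*}+\frac\epsilon{10}\Big(1+\frac{\|\w-\w_*\|}r\Big).
\end{equation}
If $p\ge\kappa$, take $\zeta=G$ from one probe with $n=\lceil100\kappa/\epsilon\rceil$. Its bias is at most $n^{-1/2}\le\epsilon/(10r)$.

If $p<\kappa$, run Algorithm~\ref{alg} centered at $\w$ with $\eta=\epsilon/(10C_0)$. The condition $\eta_0\le\eta$ reads $n\ge(10C_0)^{4/3}n_*(\kappa)\log^{2/3}n$. Since $\epsilon^{-1}\le n_*(\kappa)\le\epsilon^{-2}$, it holds for some $n=\Theta(n_*(\kappa)\log^{2/3}(2/\epsilon))$, and then $r\ge n^{-1/2}$. We have $k^2\le4\kappa\epsilon n=\tO(\kappa^2)$, so each $\zeta$ costs $\tO(\kappa^2\epsilon^{-2})$ probes.

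Let $\|\w\|\le1$ and $\delta=F(\w)-F_*$. If $\mu\le\epsilon$, then $r=1$ and $\|\w-\w_*\|/r\le2$. Otherwise strong convexity gives $\|\w-\w_*\|/r\le\sqrt{2\delta/\epsilon}\le1+\delta/(2\epsilon)$. In both cases \eqref{eq:sg} implies
\[
0.95\,\delta\le\ip{\E\zeta}{\w-\w_*}+0.3\,\epsilon .
\]
Run $K_0=\lceil900\epsilon^{-2}\rceil$ steps of gradient descent with these vectors, starting at $0$, with step size $1/(3\sqrt{K_0})$ and projection onto the unit ball. Then
\[
\frac1{K_0}\sum_{j=1}^{K_0}\E\ip{\zeta_j}{\w_j-\w_*}\le\frac3{\sqrt{K_0}}\le0.1\,\epsilon .
\]
The average iterate thus has expected error at most $\epsilon/2$. The method makes $K=\tO(\kappa^2\epsilon^{-4})$ probes and $\cO(nK)=\mathrm{poly}(1/\epsilon)$ oracle calls.

For (a), the $K$ probed blocks are independent and uniform. By \eqref{eq:chern}, no block is probed more than $t=\lceil6K/m+\log_2(4m/\epsilon)\rceil$ times, except with probability $\epsilon/4$. In that event we stop and output $0$, whose error is at most $1$. So $n'=(n+1)t$ samples per block give expected error at most $3\epsilon/4$.

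For (b), run the uniform protocol for $T=\lceil\frac{8m}{B_1}(\lceil n'/B_2\rceil+\log(4m/\epsilon))\rceil$ iterations and store the samples. A binomial variable $Y$ falls below half its mean with probability at most $e^{-\E Y/8}$. So every block receives at least $n'$ samples, except with probability $\epsilon/4$. We then run the algorithm of part (a), and output $0$ in the exceptional case. The expected error is at most $\epsilon$, and $TB_1B_2=\tO((m+K)\,n_*(\kappa))$. \qed

\end{document}
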